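# Sharp Basis-Size Exponents for Mixed-Integer Constraints Consensus over Random Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many constraints a processor must transmit when a mixed-integer convex program is solved by exchanging bases. With $k$ integer and $d_R$ continuous variables, the known bound is $(d_R+1)2^k-1$. We determine what becomes of it, for large $k$, when the integer variables range over a random affine lattice drawn independently of the constraints. We construct uncertain linear instances on which, with high probability, Randomized Constraints Consensus can reach a sufficiently small violation level only with messages of $(d_R+1)2^{k/2-o(k)}$ constraints. Conversely, every program with finitely many convex constraints and a compact, full-dimensional relaxation has, with high probability, a basis of size at most $(d_R+1)2^{k/2+o(k)}$. For $m$ constraints and subexponentially many continuous variables, the sharp bound is $(2-m^{-2/k})^{k/2}$, up to a factor $e^{o(k)}$. The size $2^{k/2+o(k)}$ also occurs on the standard lattice, for sufficiently many random inequalities tangent to a ball of large random radius.

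## 1 Introduction

Constraint exchange is a basic technique for optimization over networks. It was developed for abstract programs in [1] and applied to random convex programs in [2]. In [3], Chamanbaz, Notarstefano, Sasso and Bouffanais extended it to uncertain mixed-integer programs. In their Randomized Constraints Consensus algorithm, each message is a *basis*, a subset of the constraints that determines the optimal cost. With $k$ integer and $d_R$ continuous variables, a basis has at most $(d_R+1)2^k-1$ elements, whatever the number of nodes and the accuracy. This follows from the theorem of Doignon, Bell and Scarf [4] and its mixed-integer extension [5].

The Helly number behind this bound is exact, and its role in certifying optimality is studied in [6]. In [7], outer approximation is shown to need $2^k$ cuts for a ball centered in the binary cube. In [8], exponential lower bounds on branch-and-bound trees are proved for a cross-polytope and for random perturbations of it.

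These examples are aligned with the lattice, whereas the algorithm of [3] is tested on random inequalities tangent to a ball. Integer feasibility of random polytopes is studied in [9,10], and average-case sparsity of solutions in [11]. The closest result we know is due to Laarhoven [12]. Under the Gaussian heuristic, he shows that the $2^{k/2}$ shortest vectors of a lattice determine the volume of its Voronoi cell up to a subexponential factor. The spherical caps behind that threshold also drive our lower bound. We are not aware of an earlier average-case version of the Doignon–Bell–Scarf theorem.

Our main contribution is to determine the exponential growth rate of the smallest basis when the lattice is random and the constraints are arbitrary. There are three results, all asymptotic in $k$.

- First, we construct instances on which every basis has at least $(d_R+1)2^{k/2-o(k)}$ constraints. So the exponential message size in [3] is not caused only by alignment with the lattice.
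- Second, we prove a matching upper bound for every program whose relaxation is compact and full-dimensional. When $\ln(d_R+1)=o(k)$, the two bounds match in the exponent for every number of constraints.
- Third, we find the same exponent on the standard lattice for the nominal, pure-integer version of the benchmark of [3], with a large random radius and many inequalities.

The upper bound rests on a Helly theorem with volumes, in the spirit of [13], for subfamilies of exponential size. It is related to Macbeath's theorem that the ball is the hardest body to approximate from inside. See [14] for that theorem and for what is known about circumscribed polytopes.

Section 2 fixes the model, Section 3 presents the two bounds, and Section 4 treats the benchmark. The longer proofs are in the appendices.

## 2 Preliminaries & Problem Set-Up

We write $|U|$ for the volume of a set $U$, $\#\mathcal B$ for the size of a family $\mathcal B$, and $B^p_r$ for the centered ball of radius $r$ in $\mathbb R^p$. Throughout, $k$ exceeds a sufficiently large absolute constant. We put $d=k+d_R$ and let $\pi:\mathbb R^d\to\mathbb R^k$ be the projection onto the integer variables.

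### 2.1 Preliminaries

Let $\mathcal L\subset\mathbb R^k$ be a translate of a lattice and let $c\in\mathbb R^d$. For a finite family $\mathcal C$ of closed convex sets in $\mathbb R^d$, put
$$
J(\mathcal C)=\inf\Big\{c^Tx:\ x\in\bigcap_{C\in\mathcal C}C,\ \ x\in\mathcal L\times\mathbb R^{d_R}\Big\},
$$
with $\inf\emptyset=+\infty$.

**Definition 2.1 (Basis).** A basis is a minimal subfamily $\mathcal B\subset\mathcal C$ with $J(\mathcal B)=J(\mathcal C)$. The size of the smallest basis is denoted by $\beta(\mathcal C)$. □

**Definition 2.2 (Random affine lattice).** Let $\Lambda$ be drawn from the $\mathrm{SL}_k(\mathbb R)$-invariant probability measure on lattices of determinant one. Given $\Lambda$, let $u$ be uniform on $\mathbb R^k/\Lambda$. The random affine lattice is $\mathcal L=\Lambda+u$. We write $N(U)=\#(\mathcal L\cap U)$. □

**Theorem 2.3 (Mean value formula [15]).** Let $1\le j\le k-1$ and let $f\ge0$ be measurable on $(\mathbb R^k)^j$. The sum of $f$ over the linearly independent $j$-tuples in $\Lambda$ has expectation $\int f$. □

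Averaging over $u$ gives the following for Borel sets $U$ of finite volume.

- **(L1)** For $1\le j\le k$, the expected number of ordered, affinely independent $j$-tuples in $\mathcal L\cap U$ is $|U|^j$.
- **(L2)** The mean and variance of $N(U)$ both equal $|U|$, by (L1) with $j=1,2$. In particular, $\mathbb P\{N(U)=0\}\le1/|U|$.
- **(L3)** The expected number of ordered pairs of distinct points of $\mathcal L\cap U$ that are congruent modulo $2\Lambda$ is $\iint 1_U(x)1_U(x+2v)\,dv\,dx=2^{-k}|U|^2$.

Our bounds involve the function
$$
\Psi_k(x)=\big(2-x^{-2/k}\big)^{k/2},\qquad x\ge1 .
$$
Its logarithm is a concave increasing function of $\ln x$, with value $0$ and slope $1$ at $x=1$. Hence, for $\lambda\ge1$,
$$
\Psi_k(x)\le\min\{x,2^{k/2}\},\qquad \Psi_k(\lambda x)\le\lambda\Psi_k(x),\qquad \ln\Psi_k(x)\ge0.48\min\{\ln x,k/2\}. \tag{1}
$$
We also have $\Psi_{k-1}\ge\Psi_k/\sqrt2$ and $\Psi_k(k^k)\ge2^{k/2-1}$. When $\ln x=o(k)$, we have $\Psi_k(x)=x^{1-o(1)}$.

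### 2.2 Problem Set-Up

In [3], node $i$ of a network knows $c$ and an uncertain convex constraint $\mathcal F^i(q)$, where $q\in\mathbb Q$ is random. A point is *$\varepsilon$-feasible* if it lies outside $\bigcap_i\mathcal F^i(q)$ with probability at most $\varepsilon$. The algorithm is designed to return such a point with high confidence.

We use only one property of the algorithm. Each node holds a family of sampled constraints, its candidate is an optimal point for that family, and the family is what it transmits.

**Assumption 2.4 (Random lattice).** The set $\mathcal L$ is the random affine lattice, independent of the constraints and of $c$. □

Equivalently, the problem is posed over $\mathbb Z^k\times\mathbb R^{d_R}$ after a random volume-preserving affine change of the integer variables. The nodes know the lattice. Assumption 2.4 is in force in Section 3 and is dropped in Section 4.

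## 3 Basis Size over a Random Lattice

### 3.1 Instance Description

The idea is the following. A ball of volume well below one usually contains no lattice point. Enlarged by a factor $R$, it contains roughly $R^k$ of them, and a basis must exclude them all. A half-space containing the original ball excludes only about $(R^2-1)^{k/2}$. At $R=\sqrt2$ there are thus about $2^{k/2}$ points, and each constraint excludes very few.

Let $p=k-1$, let $m$ be an integer with $k^{20}\le m\le k^k$, and define $s\in(0,1)$ by $(1-s^2)^{p/2}=k^4/m$. Choose unit vectors $a_1,\dots,a_m\in\mathbb R^p$ with
$$
\max_i a_i^Tw\ge s\|w\|\qquad\text{for all }w\in\mathbb R^p. \tag{2}
$$
Their existence is checked in Appendix A.

The integer variables are $(w,y)\in\mathcal L\subset\mathbb R^p\times\mathbb R$. The continuous variables are $\xi_1,\dots,\xi_{d_R}$, and we put $\xi_0=-\sum_{g\ge1}\xi_g$. The cost is $y$. The family $\mathcal C_m$ consists of the $(d_R+1)m$ constraints
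$$
C_{i,g}=\{(w,y,\xi)\in\mathcal X:\ a_i^Tw\le y+\xi_g\},\qquad 1\le i\le m,\quad 0\le g\le d_R, \tag{3}
$$
where $\mathcal X$ is a sufficiently large fixed cube.

In the uncertain version, $q$ is uniform on the pairs $(i,g)$ and every node has the constraint $C_q$. Ties between optimal points may be broken by any rule.

### 3.2 Lower Bound on the Message Size

**Theorem 3.1.** Let Assumption 2.4 hold and let $k^{20}\le m\le k^k$. With probability at least $1-7/k$ over the lattice, the following statements hold.

1. The program $\mathcal C_m$ is feasible and
$$
\beta(\mathcal C_m)\ \ge\ (d_R+1)\,k^{-9}e^{-2\sqrt{\ln m}}\ \Psi_k(m). \tag{4}
$$
2. Let $\varepsilon<1/((d_R+1)m)$. Consider any run of Randomized Constraints Consensus on the uncertain version, over any network. Whenever the candidate of a node is $\varepsilon$-feasible, its message contains at least as many constraints as the right-hand side of (4). □

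Appendix A contains the proof.

For $m=k^k$, the bound is $(d_R+1)2^{k/2-O(\sqrt{k\ln k})}$. For $d_R=0$ and $\ln k\ll\ln(1/\varepsilon)\ll k$, it gives messages of $(1/\varepsilon)^{1-o(1)}$ constraints. Neither a better routine for computing bases nor additional violation certificates can avoid this.

**Remark 3.2 (Number of nodes).** Take $d_R=0$ and give one constraint of $\mathcal C_n$ to each of $n$ nodes, with no uncertainty. If $\ln k\ll\ln n\ll k$, the final message contains $n^{1-o(1)}$ constraints. So a bound on the message size that is independent of $n$ has little force until $n$ is exponential in $k$. □

### 3.3 Matching Upper Bound

The next lemma involves no lattice. It is proved in Appendix B.

**Lemma 3.3.** There are absolute constants $c_0,C_0>0$ with the following property. Suppose $\ln d\le c_0k$. Let $C_1,\dots,C_m\subset\mathbb R^d$ be closed convex sets whose intersection $K$ is compact with nonempty interior. Put $M=\Psi_k(m)e^{C_0\sqrt{k\ln d}}$. Then some subfamily of at most $M$ sets has an intersection $P$ with $|\pi P|\le M|\pi K|$. □

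**Theorem 3.4.** Let Assumption 2.4 hold. Let $\mathcal C$ consist of $m$ closed convex sets whose intersection $F$ is compact with nonempty interior. For an absolute constant $C$, each of the following statements holds with probability at least $1-2/k$.

1. If $\ln d\le c_0k$, then $\beta(\mathcal C)\le\Psi_k(m)\,e^{C\sqrt{k\ln d}}$.
2. For every $d_R$, we have $\beta(\mathcal C)\le(d_R+1)\,2^{k/2}e^{C\sqrt{k\ln k}}$. □

**Proof.** Write $J=J(\mathcal C)$ and $K_t=F\cap\{c^Tx\le t\}$, allowing $t=+\infty$. We begin with two deterministic bounds, valid whenever $J\le t$.

Suppose that $\mathcal A\subset\mathcal C$, and that all points of cost at most $t$ satisfying $\mathcal A$ project into a bounded set $E\subset\mathbb R^k$. Then
$$
\beta(\mathcal C)\le\#\mathcal A+(d_R+1)N(E). \tag{5}
$$
Indeed, fix $z\in\mathcal L\cap E$. The convex sets $\{\xi:(z,\xi)\in C_i,\ c^T(z,\xi)<J\}$, for $C_i\in\mathcal C$, have empty intersection. By Helly's theorem in $\mathbb R^{d_R}$, so do at most $d_R+1$ of them. Adding these constraints to $\mathcal A$, for each $z$, excludes every mixed-integer point of cost below $J$.

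Next suppose that $\pi K_t$ lies in the interior of a polytope $E$ with at most $M_1$ facets. Then
$$
\beta(\mathcal C)\le(d+1)M_1+(d_R+1)N(E). \tag{6}
$$
To see this, fix a facet of $E$. By Helly's theorem in $\mathbb R^d$, at most $d+1$ constraints exclude all points of cost at most $t$ that project onto or beyond its hyperplane. Collect these constraints in $\mathcal A$ and apply (5).

We now choose $t$. Let $t_0=\min_Fc^Tx$. If $|\pi K_{t_0}|\ge k$, then $J=t_0$ with probability at least $1-1/k$, by (L2). In that event Helly's theorem gives $\beta\le d+1$, and both statements follow. So assume $|\pi K_{t_0}|<k$.

If $|\pi F|\le k$, take $t=+\infty$. Otherwise take $t>t_0$ with $|\pi K_t|=k$. Such a $t$ exists because $|\pi K_t|^{1/k}$ is concave in $t$ by the Brunn–Minkowski inequality, and right-continuous at $t_0$ by compactness. In both cases $K_t$ has nonempty interior, $|\pi K_t|\le k$, and $\mathbb P\{J\le t\}\ge1-1/k$.

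For Statement 1, apply Lemma 3.3 to the sets $C_i\cap\{c^Tx\le t\}$ and take $E=\pi P$. This set does not depend on the lattice, and $|E|\le kM$. By Markov's inequality, $N(E)\le k^2M$ with probability at least $1-1/k$. The claim follows from (5).

For Statement 2, enclose $\pi K_t$ in the interior of a polytope of volume at most $2k$. Apply Lemma 3.3, with $d=k$, to the half-spaces defining that polytope. This gives a polytope $E$ with at most $M_1=2^{k/2}e^{C_0\sqrt{k\ln k}}$ facets and volume at most $2kM_1$. The claim follows from Markov's inequality, (6), and $d+1\le(d_R+1)(k+1)$. ∎

Statement 2 matches (4) at $m=k^k$, up to a factor $e^{O(\sqrt{k\ln k})}$, for every $d_R$.

Statement 1 is sharp up to a factor $e^{O(\sqrt{k\ln d})}$ for every number of constraints. Indeed, $\mathcal C_m$ has $(d_R+1)m$ constraints, and $(d_R+1)\Psi_k(m)\ge\Psi_k((d_R+1)m)$ by (1). Larger and intermediate numbers are obtained by repeating constraints. Below $(d_R+1)k^{20}$ constraints, $\Psi_k$ is itself absorbed in the error factor.

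**Remark 3.5 (Scope of the upper bound).** Theorem 3.4 concerns the smallest basis of a program chosen independently of the lattice, such as a scenario program with a fixed sample size. It does not bound the intermediate bases of the algorithm, whose local problems depend on the lattice. □

## 4 The Random Benchmark on the Standard Lattice

The linear instances in [3, Section 4.1] have Gaussian rows, a Gaussian objective, and right-hand sides proportional to the row norms. Their nominal, pure-integer version is
$$
\min\ c^Tx\quad\text{subject to}\quad a_i^Tx\le\gamma\|a_i\|,\ \ i=1,\dots,m,\qquad x\in\mathbb Z^k, \tag{7}
$$
where $c,a_1,\dots,a_m$ are independent standard Gaussian vectors. Each row counts as one constraint.

**Theorem 4.1.** There is an absolute constant $C$ such that, for every sufficiently large $k$, there is a $\Gamma_0(k)$ with the following property. Let $\Gamma\ge\Gamma_0(k)$ and $m\ge\Gamma^k$. Let $\gamma$ be uniform on $[\Gamma,\Gamma+1]$ and independent of the other data. Then, with probability at least $1-10/k$, the smallest basis of (7) satisfies
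$$
2^{k/2}e^{-C\sqrt{k\ln k}}\ \le\ \beta\ \le\ 2^{k/2}e^{C\sqrt{k\ln k}} .\qquad\square
$$

The proof is in Appendix C. The optimum lies in a thin cap of the ball. When this cap is rescaled to a fixed shape, $\mathbb Z^k$ becomes asymptotically a random affine lattice. The theorem makes no prediction for the small parameters used in the experiments of [3].

**Remark 4.2 (Cuts and branching).** The proof of the lower bound uses only that each half-space contains a certain cylinder, which lies inside the ball and has cost below the optimum. The bound therefore applies to every polyhedral outer approximation of the ball that certifies $\min\{c^Tx:\|x\|\le\gamma,\ x\in\mathbb Z^k\}$.

It also applies to the number of leaves of every complete branch-and-bound tree for that problem that uses continuous relaxation bounds and arbitrary split disjunctions. The leaf polyhedra cover $\mathbb Z^k$, and each is strictly separated from the cylinder by a hyperplane. □

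## 5 Conclusions

Over a random lattice, the factor $2^k$ in the Helly bound on the smallest basis improves to $2^{k/2+o(k)}$, and no further. On the instances of Section 3, Randomized Constraints Consensus must send messages of this size when the violation level is small enough. We do not know whether the upper bound remains true when $\mathbb Z^k$ is only translated at random.

## Appendix A: Proof of Theorem 3.1

We first prove a counting lemma, which is used again in Appendix C. Its last step is the parity argument of [4].

**Lemma A.1.** Let $a_1,\dots,a_m\in\mathbb R^p$ be unit vectors, where $k^{20}\le m\le(3k)^k$, and put $j=\lceil\sqrt{\ln m}\,\rceil$. Let $s\in(0,1]$ satisfy $(1+s^2)^{p/2}\ge k^3e^j$. Let $r>0$ and an interval $I$ satisfy $|B_r^p|\,|I|=k^{-2}$. Define
$$
r_0=(1-4/k)sr,\qquad R^2=r_0^2+e^{-2j/p}r^2,
$$
$$
U=B_R^p\times I,\qquad H_i=\{(w,y)\in U:\ a_i^Tw>r_0\}.
$$
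Then $R\le\sqrt2\,r$, and with probability at least $1-5/k$,
$$
N(U)\ge\frac{e^{-j}(1+s^2)^{p/2}}{2k^2},\qquad N(H_i)\le2^{j-2}\quad\text{for all }i. \tag{8}
$$

**Proof.** Since $8\le j\le p$, we have $e^{-j/p}\le1-4/k$. Hence
$$
e^{-2j/p}(1+s^2)\le(R/r)^2\le2 .
$$
As $|U|=k^{-2}(R/r)^p$, this gives
$$
k\le k^{-2}e^{-j}(1+s^2)^{p/2}\le|U|\le k^{-2}2^{k/2}.
$$
By (L2) and Chebyshev's inequality, $N(U)\ge|U|/2$ except with probability $4/k$. By (L3), the points of $\mathcal L\cap U$ are distinct modulo $2\Lambda$ except with probability $k^{-4}$.

The cap $\{w\in B_R^p:a_i^Tw>r_0\}$ lies in the ball with center $r_0a_i$ and radius $(R^2-r_0^2)^{1/2}$. Therefore $|H_i|\le k^{-2}e^{-j}$. By (L1), the probability that some $H_i$ contains $j$ affinely independent lattice points is at most
$$
me^{-j^2}k^{-2j}\le k^{-2}.
$$

Outside these three events, each $\mathcal L\cap H_i$ lies in a coset of a sublattice of $\Lambda$ of rank at most $j-2$. Such a coset meets at most $2^{j-2}$ classes modulo $2\Lambda$. This proves (8). ∎

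*Existence of the vectors in (2).* The spherical sector $\{w\in B_1^p:w_1\ge s\|w\|\}$ contains a double cone of total height one over a disc of radius $\sqrt{1-s^2}$. Since $|B_1^p|\le2|B_1^{p-1}|$, the corresponding cap of the sphere has normalized measure at least
$$
\frac{(1-s^2)^{p/2}}{2p}\ge\frac{k^3}{2m}.
$$
Caps have VC dimension at most $k$. By the net theorem [16], some set of $O(k\sigma^{-1}\ln(2/\sigma))$ points meets every cap of measure at least $\sigma$. For $\sigma=k^3/(2m)$ and $m\le k^k$, this number is $O(m\ln k/k)\le m$. This gives (2).

*Proof of Statement 1.* Choose $r>0$ and $t=sr$ so that $Z=B_r^p\times[0,t]$ has volume $1/k$. Take $\mathcal X=[-T,T]^d$, where $T\ge2r$ is large enough that the cone $\{\|w\|\le y\le T\}$ has volume at least $k$.

Every lattice point in this cone is feasible with $\xi=0$. So the program is feasible except with probability $1/k$.

Averaging (3) over $g$ and using (2) shows that every feasible point satisfies $s\|w\|\le y$. A feasible point with $y\le t$ therefore has $(w,y)\in Z$. Hence $J(\mathcal C_m)>t$ except with probability $1/k$.

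Apply Lemma A.1 with $I=[(1-1/k)t,\,t]$. We have
$$
(1+s^2)^{p/2}=\Psi_p(m/k^4)\ge\frac{\Psi_k(m)}{\sqrt2\,k^4}. \tag{9}
$$
By (1), $e^{-j}\Psi_k(m)\ge k^9$ throughout the range $k^{20}\le m\le k^k$, so the hypothesis on $s$ holds. Thus, with probability at least $1-7/k$, the program is feasible, $J(\mathcal C_m)>t$, and (8) holds. We assume this from now on.

Let $\mathcal B$ be a basis and let $(w,y)\in\mathcal L\cap U$. Call $g$ *marked* if $(w,y)\in H_i$ for some $C_{i,g}\in\mathcal B$. We claim that at least $(d_R+1)/k^2$ indices are marked.

Suppose not. Put $\ell_g=R$ for marked $g$ and $\ell_g=-t/k$ otherwise. Since $s^2\ge1-k^{-2/p}\ge1/k$, we have $R\le\sqrt{2k}\,t$. The mean of the $\ell_g$ therefore satisfies
$$
\bar\ell\le\frac R{k^2}-\Big(1-\frac1{k^2}\Big)\frac tk\le0 .
$$
The numbers $\xi_g=\ell_g-\bar\ell$ sum to zero, satisfy $\xi_g\ge\ell_g$, and have absolute value at most $2r$. Now let $C_{i,g}\in\mathcal B$.

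- If $g$ is marked, then $a_i^Tw\le R\le y+\xi_g$.
- If $g$ is unmarked, then $a_i^Tw\le r_0\le y-t/k\le y+\xi_g$.

So $(w,y,\xi)$ satisfies $\mathcal B$ and has cost at most $t$. This contradicts $J(\mathcal B)>t$ and proves the claim.

Counting the pairs formed by a constraint $C_{i,g}\in\mathcal B$ and a lattice point in $H_i$ gives
$$
2^{j-2}\,\#\mathcal B\ \ge\ (d_R+1)k^{-2}N(U).
$$
By (8) and (9), it follows that $\#\mathcal B\ge(d_R+1)k^{-8}(2e)^{-j}\Psi_k(m)$. Since $j\le\sqrt{\ln m}+1$, this implies (4).

*Proof of Statement 2.* Each value of $q$ has probability greater than $\varepsilon$. An $\varepsilon$-feasible candidate $x$ therefore satisfies all of $\mathcal C_m$. If $\mathcal B$ is the family held by the node, then
$$
J(\mathcal C_m)\le c^Tx=J(\mathcal B)\le J(\mathcal C_m).
$$
Hence $\#\mathcal B\ge\beta(\mathcal C_m)$. ∎

## Appendix B: Proof of Lemma 3.3

We use two published results.

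**Optimal transport [17,18].** Let $B=B_1^k$ and let $V\subset\mathbb R^k$ be a convex body. There is a convex $\varphi:\mathbb R^k\to\mathbb R$, with $\nabla\varphi\in V$ almost everywhere, whose gradient maps the uniform law on $B$ to the uniform law on $V$. Its Alexandrov Hessian satisfies $\det D^2\varphi=|V|/|B|$ almost everywhere in $B$.

**Riesz's inequality [19, Theorem 3.7].** For nonnegative integrable $f,g,h$, the integral $\iint f(x)g(x-a)h(a)\,dx\,da$ does not decrease when all three functions are replaced by their symmetric decreasing rearrangements.

The determinant argument in Step 3 follows the transport proof of the Brunn–Minkowski inequality in [18].

Put
$$
D=2d^2,\qquad\eta=\frac1{kD},\qquad\tau=5\sqrt{\frac{\ln d}{k}},\qquad\rho=\frac1{2-m^{-2/k}}\in[\tfrac12,1].
$$
Choose $c_0$ so that $\tau\le1/32$. Define positive numbers $\alpha,b,\theta$ by
$$
\alpha^2=\rho-2\tau,\qquad\alpha^2+b^2=(1-\tau)^2,\qquad\theta^{2/k}=\rho-8\tau .
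$$
Then
$$
\alpha^{-k}\le\theta^{-1}\le\Psi_k(m)(1-16\tau)^{-k/2}\le\Psi_k(m)e^{80\sqrt{k\ln d}}. \tag{10}
$$

Let $W$ be a centered Gaussian vector in $\mathbb R^k$ with covariance $(b^2/k)I$. For fixed $a$, the variable $\|a+W\|$ has second moment $\|a\|^2+b^2$ and variance at most $1/k$. Its mean is therefore within $k^{-1/2}$ of $\sqrt{\|a\|^2+b^2}$. Gaussian concentration gives
$$
\mathbb P\Big\{\Big|\,\|a+W\|-\sqrt{\|a\|^2+b^2}\,\Big|\ge\tau\Big\}\le2e^{-(\tau\sqrt k-1)^2/2}\le2d^{-8}\le\eta/2. \tag{11}
$$
Also $(1-\tau)^k\le d^{-5}\le\eta/2$.

*Step 1: a first approximation.* By John's theorem, there are affine coordinates in which $B_1^d\subset K\subset B_d^d$. Each of the $2d$ half-spaces $\{\pm x_i\ge2d\}$ misses $K$. By Helly's theorem, it misses the intersection of at most $d+1$ of the sets.

Translate the origin to the center of these balls and return to the original axes. We have found at most $2d(d+1)$ sets whose intersection $P_0$ satisfies $K\subset P_0\subset DK$.

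Steps 2 and 3 prove the following claim.

**Claim.** Let $V\subset\mathbb R^k$ be a convex body. For $z\in V$, let $\nu_z$ be a probability measure on $DK\cap\pi^{-1}(z)$, depending measurably on $z$. Put $f_i(z)=\nu_z(\mathbb R^d\setminus C_i)$. If $\int_Vf_i\le\theta|V|$ for all $i$, then $|V|\le4e^2\alpha^{-k}|\pi K|$.

*Step 2: smoothing the violations.* Take $\varphi$ as above and put $\tilde f_i=1_B\cdot(f_i\circ\nabla\varphi)$. Then $0\le\tilde f_i\le1$ and $\int\tilde f_i\le\theta|B|$. Let
$$
S_i=\{a\in\alpha B:\ \mathbb E\tilde f_i(a+W)>\eta\}.
$$
We show that $|S_i|\le|\alpha B|/(2m)$.

We may suppose that $|S_i|=|\alpha_iB|$ with $\alpha_i>0$. Let $A$ be uniform on $\alpha_iB$ and independent of $W$. Apply Riesz's inequality to $\tilde f_i$, the density of $W$, and $1_{S_i}$. This gives $\eta<\mathbb E\tilde f_i^*(A+W)$, where $\tilde f_i^*$ is the rearrangement.

The density of $A+W$ is radially decreasing. Among functions with values in $[0,1]$ and integral at most $\theta|B|$, this expectation is therefore largest for the indicator of $\theta^{1/k}B$. Hence
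$$
\eta<\mathbb P\{\|A+W\|\le\theta^{1/k}\}. \tag{12}
$$
We have $\mathbb P\{\|A\|<\alpha_i-\tau\}\le(1-\tau)^k\le\eta/2$. If $\sqrt{\alpha_i^2+b^2}\ge\theta^{1/k}+2\tau$, this estimate and (11) would bound the right-hand side of (12) by $\eta$. Therefore
$$
\alpha_i^2<(\theta^{1/k}+2\tau)^2-b^2\le\alpha^2-(1-\rho+\tau).
$$
On the other hand, $\rho(1-m^{-2/k})=1-\rho$, so
$$
\alpha^2\big(1-(2m)^{-2/k}\big)\le1-\rho+\frac{2\ln2}k\le1-\rho+\tau .
$$
Together these give $\alpha_i^2\le\alpha^2(2m)^{-2/k}$, as required. Consequently, the set $\Omega=\alpha B\setminus\bigcup_iS_i$ has volume at least $\alpha^k|B|/2$.

*Step 3: mapping $\Omega$ into a dilate of $K$.* For $a\in\Omega$, draw $W$ and then draw $X_a$ from $\nu_{\nabla\varphi(a+W)}$. By (11), $\mathbb P\{a+W\notin B\}\le\eta/2$. Thus $\mathbb P\{X_a\notin C_i\}\le2\eta$ for every $i$.

The gauge of $C_i$ is at most $1$ on $C_i$ and at most $D$ on $DK$. By Jensen's inequality, its value at $\mathbb EX_a$ is at most $1+2\eta D=1+2/k$. Hence $\mathbb EX_a\in(1+2/k)K$.

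The function $\bar\varphi(a)=\mathbb E\varphi(a+W)$ is smooth and convex, and $\pi\mathbb EX_a=\nabla\bar\varphi(a)$. Therefore
$$
\nabla\bar\varphi(\Omega)\subset(1+2/k)\,\pi K. \tag{13}
$$

The distributional Hessian of $\varphi$ is a positive semidefinite measure whose absolutely continuous part is $D^2\varphi$. So
$$
D^2\bar\varphi(a)\succeq\mathbb E\big[(1_BD^2\varphi)(a+W)\big].
$$
The function $\det^{1/k}$ is monotone and concave on positive semidefinite matrices. It follows that
$$
\big(\det D^2\bar\varphi(a)\big)^{1/k}\ge\mathbb P\{a+W\in B\}\,\big(|V|/|B|\big)^{1/k}.
$$
This is positive for every $a$, so $\nabla\bar\varphi$ is injective. On $\Omega$ its Jacobian is at least $(1-\eta)^k|V|/|B|\ge|V|/(2|B|)$. By change of variables and (13),
$$
e^2|\pi K|\ge|\nabla\bar\varphi(\Omega)|\ge\alpha^k|V|/4 .
$$
This proves the Claim.

*Step 4: greedy selection.* For a convex body $P\subset\mathbb R^d$ and $z\in\pi P$, let $\psi_P(z)$ be the $d_R$-th root of the volume of the fiber of $P$ over $z$. If $d_R=0$, put $\psi_P(z)=1$. Extend $\psi_P$ by zero and set $\Phi(P)=\int\psi_P$. By the Brunn–Minkowski inequality, $\psi_P$ is concave on $\pi P$. For $K\subset P\subset DK$,
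$$
0<\Phi(K)\le\Phi(P)\le D^{k+1}\Phi(K). \tag{14}
$$

Start with $P=P_0$, and suppose that $|\pi P|>16e^2\alpha^{-k}|\pi K|$. Let $z_0$ maximize $\psi_P$ and put
$$
V=\frac1kz_0+\Big(1-\frac1k\Big)\pi P .
$$
Then $|V|\ge|\pi P|/4$, and $\psi_P\ge\psi_P(z_0)/k$ on $V$. Let $\nu_z$ be uniform on the fiber of $P$ over $z$. By the Claim, some $i$ satisfies $\int_Vf_i>\theta|V|$.

Intersecting with $C_i$ removes the fraction $f_i(z)$ of the fiber over $z\in V$. Hence $\psi_{P\cap C_i}\le(1-f_i/d)\psi_P$ on $V$, and
$$
\Phi(P)-\Phi(P\cap C_i)\ge\frac{\theta\,\psi_P(z_0)|\pi P|}{4kd}\ge\frac{\theta}{4kd}\,\Phi(P).
$$
Replace $P$ by $P\cap C_i$ and repeat. By (14), the process stops after at most $4kd(k+1)\theta^{-1}\ln D$ steps. At that point $|\pi P|\le16e^2\alpha^{-k}|\pi K|$.

The lemma follows from (10), because $\ln d\le\sqrt{k\ln d}$ allows the polynomial factors in $d$ to be absorbed. ∎

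## Appendix C: Proof of Theorem 4.1

Fix $k$ and let $\Gamma\to\infty$. The idea of rescaling a thin region to obtain a random affine lattice appears in [20].

*Step 1: rescaling.* Realize the direction of $c$ as $O^{-1}e_k$, with $O$ uniform in $\mathrm{SO}(k)$. Put
$$
G_\Gamma=\mathrm{diag}\big(\Gamma^{-\frac1{k+1}},\dots,\Gamma^{-\frac1{k+1}},\Gamma^{\frac{k-1}{k+1}}\big),\qquad(w,y)=G_\Gamma(Ox+\gamma e_k).
$$
This map preserves volume, and the cost becomes an increasing function of $y$. Let $\mathcal L_\Gamma$ be the image of $\mathbb Z^k$, and let $F_\Gamma$ be the image of the polyhedron in (7).

The sphere is covered by $O(\Gamma^{k-1})$ caps of angular radius $1/(2\Gamma)$, each of measure $\Omega(\Gamma^{1-k})$. Since $m\ge\Gamma^k$, every such cap contains some $a_i/\|a_i\|$ with probability tending to one. On this event the polyhedron contains the ball of radius $\gamma$ and lies in the ball of radius $\gamma/\cos(1/\Gamma)\le\sqrt{\gamma^2+2}$. Moreover,
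$$
\Gamma^{-\frac2{k+1}}\big(\|x\|^2-\gamma^2\big)=\|w\|^2+\Gamma^{-\frac{2k}{k+1}}y^2-2(\gamma/\Gamma)y .
$$
Write $\Pi_t=\{\|w\|^2\le2y\le2t\}$. On the same event, the following hold for large $\Gamma$.

- **(a)** Any fixed compact subset of $\{\|w\|^2<2y\}$ lies in $F_\Gamma$.
- **(b)** For fixed $t>0$, the set $F_\Gamma\cap\{y\le t\}$ lies in any fixed neighborhood of $\Pi_t$.

*Step 2: the limit of the lattice.* We use the following case of [21, Theorem 1.2]. If $G\in\mathrm{SL}_k(\mathbb R)$ leaves every compact set and $O$ is uniform in $\mathrm{SO}(k)$, then $GO\mathbb Z^k$ converges in law to $\Lambda$.

The space of affine lattices has compact fibers $\mathbb R^k/\Lambda$ over the space of lattices. So the laws of $\mathcal L_\Gamma$ are tight, and every limit law projects to the law of $\Lambda$.

Translating $\mathcal L_\Gamma$ by a fixed vector $\sigma e_k$ amounts to adding $\sigma\Gamma^{-(k-1)/(k+1)}$ to $\gamma$. This changes the law of $\gamma$ by $o(1)$ in total variation. Every limit law is thus invariant under translations along $e_k$, and so are almost all of its conditional laws on the fibers.

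The dual lattice of $\Lambda$ has the same law as $\Lambda$. By Theorem 2.3, it almost surely has no nonzero vector orthogonal to $e_k$. Invariance then forces all nontrivial Fourier coefficients of the conditional law to vanish, so that law is uniform. Hence $\mathcal L_\Gamma$ converges in law to $\mathcal L$.

By (L2), $\mathcal L$ almost surely avoids the boundary of any fixed convex set. The joint law of the point counts in finitely many fixed bounded convex sets therefore converges as well. The two lattice events below depend only on such counts.

*Step 3: lower bound.* Choose $t$ and $r=(1+1/k)\sqrt{2t}$ so that $t|B_r^p|=1/k$. Put
$$
I=[(1-1/k)t,\,t],\qquad Z=B_r^p\times[-t,t],\qquad Z'=B^p_{(1-2/k)r}\times I .
$$
By (a) and (b), we have $Z'\subset F_\Gamma\cap\{y\le t\}\subset Z$ for large $\Gamma$.

Apply Lemma A.1 with $s=1$ to a $(1/k)$-net $v_1,\dots,v_{m_1}$ of the unit sphere of $\mathbb R^p$, where $m_1=(3k)^k$. For the limit lattice, (8) and $N(Z)=0$ hold together with probability at least $1-7/k$. Suppose they hold for $\mathcal L_\Gamma$. Then the optimal value of $y$ exceeds $t$, so a basis must exclude every lattice point of $U$.

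Consider a half-space containing $Z'$. There is a unit vector $v$ such that every point of $U$ outside the half-space satisfies $v^Tw>(1-2/k)r$. If $\|v-v_i\|\le1/k$, these points satisfy $v_i^Tw>(1-4/k)r$ and hence lie in $H_i$. Each constraint thus excludes at most $2^{j-2}$ lattice points of $U$. By (8),
$$
\beta\ge k^{-2}(2e)^{-j}\,2^{p/2},\qquad j=\Big\lceil\sqrt{k\ln(3k)}\,\Big\rceil .
$$

*Step 4: upper bound.* Choose $t'$ with $|\Pi_{t'}|=2k$. Fix a convex body $K_0$ of volume $k$ in the interior of $\Pi_{t'}$. Fix also a polytope of volume at most $3k$ containing $\Pi_{t'}$ in its interior. Lemma 3.3, with $d=k$, enlarges the latter to a polytope $E$ with at most $M_1=2^{k/2}e^{C_0\sqrt{k\ln k}}$ facets and volume at most $3kM_1$.

For the limit lattice, $N(K_0)\ge1$ and $N(E)\le3k^2M_1$ hold together with probability at least $1-2/k$. Suppose they hold for $\mathcal L_\Gamma$. By (a), the optimal value of $y$ is at most $t'$. By (b), the set $F_\Gamma\cap\{y\le t'\}$ lies in the interior of $E$. So (6) gives
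$$
\beta\le(k+1+3k^2)M_1 .
$$

The total failure probability is at most $9/k+o(1)$ as $\Gamma\to\infty$, uniformly in $m\ge\Gamma^k$. This proves the theorem. ∎
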